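\documentclass[11pt]{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[top=3cm, bottom=3cm, left=3cm, right=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm d}
\newcommand{\pd}{\partial}
\newcommand{\ee}{\mathrm e}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\OO}{\mathcal O}
\newcommand{\DD}{\mathcal D}
\newcommand{\LL}{\mathcal L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\pto}{\stackrel{\PP}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\TT}{\mathsf T}
\allowdisplaybreaks

\title{\textbf{Two critical damping parameters for curvature estimation
in linear parabolic SPDEs in two space dimensions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

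\begin{document}
\maketitle

\begin{abstract}
We determine when the square root of the sample size limits the estimation of
the curvature parameters, the ratios of advection to diffusivity, of a linear
parabolic SPDE on the unit square. The equation has zero initial and boundary
values and is driven by a $Q$-Wiener process with an unknown damping parameter
$\alpha>0$. If $\alpha\le2$, no deterministic choice of $n$ space-time points
allows a rate faster than $\sqrt n$. If $\alpha>2$, four points give any
prescribed accuracy. On the regular grid with $N$ times, spatial mesh $1/M$ and
$N=\OO(M^2)$, the critical value is $5/2$: the minimax rate is
$\sqrt N M^{\max(1,\alpha-3/2)}$, and one minimum contrast estimator attains it
without knowledge of $\alpha$ and without a logarithmic loss. If $\alpha>5/2$,
$N\to\infty$ and $\sqrt N/M$ converges, the model is locally asymptotically
mixed normal in the curvature parameters. The information is an explicit
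integral of a squared normal derivative over the boundary, and we construct
estimators that come arbitrarily close to the resulting bound.
\begin{center}
\textbf{Keywords and phrases}
\end{center}
Curvature parameter, damping parameter, linear parabolic stochastic partial
differential equations, local asymptotic mixed normality, minimax lower bound.
\end{abstract}

\section{Introduction}
Let $D=(0,1)^2$ and let $X$ solve the stochastic partial differential equation
(SPDE)
\begin{equation}\label{spde}
\dd X_t(y,z)=\bigl\{\theta_2(\pd_y^2+\pd_z^2)+\theta_1\pd_y+\eta_1\pd_z
+\theta_0\bigr\}X_t(y,z)\,\dd t+\sigma\,\dd W_t^Q(y,z)
\end{equation}
on $[0,1]\times D$, with $X_0=0$ and $X_t=0$ on $\pd D$. The spatial smoothness
of the $Q$-Wiener process $W^Q$ is governed by a damping parameter $\alpha>0$.
All parameters are unknown, and $X$ is observed without error at finitely many
points. Our main targets are the curvature parameters $\kappa=\theta_1/\theta_2$
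and $\eta=\eta_1/\theta_2$.

In one space dimension, estimators based on discrete observations were developed
by Bibinger and Trabs \cite{BT}, Hildebrandt and Trabs \cite{HT} and Bibinger
and Bossert \cite{BB}, and \cite{HT} also contains lower bounds for the
diffusivity and the volatility. Lower bounds for local and for noisy
measurements are due to Altmeyer et al.\,\cite{ATW} and Pasemann and Rei{\ss}
\cite{PR}. Tonaki et al.\,\cite{TKU1,TKU2} treated \eqref{spde} with known
$\alpha$, and Bossert \cite{Bos} estimated $\alpha$ from temporal increments.

Our starting point is Tonaki et al.\,\cite{TKU3}, where $\alpha\in(0,2)$ is
unknown and the data consist of $N$ times and $m\asymp N$ sites in a square
$[b,1-b]^2$. They estimate $\alpha$ at the parametric rate $\sqrt{mN}$ and
$(\kappa,\eta,\theta_2,\sigma^2)$ at the rate $\sqrt{mN}/\log N$. Their sequel
\cite{TKU4} covers $\alpha\in(0,3)$ under small noise asymptotics, with rates
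that deteriorate by at least a factor $N^{\alpha-2}$ when $\alpha>2$. This
leaves two questions. Can another estimator, or another choice of observation
points, beat the parametric rate? And does the endpoint $\alpha=2$ belong to the
method or to the model?

We show that $\alpha=2$ is a critical value of the model, and that above it the
curvature parameters become easier to estimate.
\begin{enumerate}
\item[(1)] For $\alpha\le2$, none of $\kappa,\eta,\theta_2,\sigma^2$ can be
estimated faster than $\sqrt n$ from any $n$ deterministic space-time points
(Theorem \ref{th1}). Thus the rate for these parameters in \cite{TKU3} can be
improved by at most the logarithm, even if the points are moved freely. For
every $\alpha>2$, four points determine $(\kappa,\eta)$ to any prescribed
accuracy (Theorem \ref{th2}).
\item[(2)] On the full regular grid with $N$ times, spatial mesh $1/M$ and
$N=\OO(M^2)$, the minimax rate for $(\kappa,\eta)$ is $\sqrt N M$ if
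$\alpha\le5/2$ and $\sqrt N M^{\alpha-3/2}$ if $\alpha\ge5/2$. One estimator,
which involves no other parameter, attains it (Theorem \ref{th3}).
\item[(3)] If $\alpha>5/2$, $N\to\infty$ and $\sqrt N/M$ converges, the grid
model is locally asymptotically mixed normal in $(\kappa,\eta)$. We compute the
random information and show that the efficiency bound remains sharp when all
other parameters are unknown (Theorem \ref{th4}).
\end{enumerate}

The reason is a second boundary condition. For $\alpha>2$ the solution is twice
differentiable in space in mean square, and both $X$ and the noise vanish on
$\pd D$. On the sides $y\in\{0,1\}$, equation \eqref{spde} therefore reduces to
the noiseless relation $\pd_y^2X+\kappa\,\pd_yX=0$. Data kept at a fixed
distance $b$ from $\pd D$ cannot exploit it.

The closest earlier result on such boundary effects that we know is that of
Bolin and Kirchner \cite{BK}. They showed that equivalence of Dirichlet
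Whittle--Mat\'ern measures depends on the boundary behaviour of the
coefficients. Information bounds valid for all designs were obtained by
Castruccio \cite{Cas} for stationary Gaussian fields, which have no boundary. In
the proofs we use the reproducing kernel Hilbert space of the SPDE, as in
\cite{ATW}, a paraproduct splitting in the manner of Bony \cite{Bony}, and the
discrete sine transform, as in \cite{HT}.

Section \ref{sec2} describes the model. Section \ref{sec3} treats arbitrary
observation points and Section \ref{sec4} the regular grid. All proofs are in
Section \ref{sec5}.

\section{Preliminaries}\label{sec2}
For $l\in\mathbb Z^2$ we write $|l|=|l_1|\lor|l_2|$. For other vectors,
$|\cdot|$ is the Euclidean norm. The operator in braces in \eqref{spde} has
eigenfunctions $e_l=\ee^{-(\kappa y+\eta z)/2}\varphi_l$ and eigenvalues
$-\lambda_l$, $l\in\mathbb N^2$, where
\begin{equation*}
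\varphi_l(y,z)=2\sin(\pi l_1y)\sin(\pi l_2z),\quad
\lambda_l=\theta_2\bigl(\pi^2(l_1^2+l_2^2)+\Gamma\bigr),\quad
\Gamma=\frac{\kappa^2+\eta^2}{4}-\frac{\theta_0}{\theta_2}.
\end{equation*}
The noise is $\sigma W_t^Q=\sum_l q_l^{1/2}e_lw_l(t)$ with independent standard
Brownian motions $w_l$. Every result holds for both of the choices of $q_l$ made
in \cite{TKU1,TKU3}.
\begin{enumerate}
\item[(a)] \textit{$Q_1$-model.} $q_l=\sigma^2\lambda_l^{-\alpha}$. Here we put
$s=\sigma^2\theta_2^{-\alpha}$.
\item[(b)] \textit{$Q_2$-model.}
$q_l=\sigma^2(\pi^2(l_1^2+l_2^2)+\mu_0)^{-\alpha}$. Here we put $s=\sigma^2$.
\end{enumerate}
We parametrize the model by $\vartheta=(\tau,\nu)$, where $\tau=(\kappa,\eta)$
and $\nu=(\alpha,\theta_2,\sigma^2,\Gamma,\mu_0)$, with $\mu_0$ omitted in the
$Q_1$-model. The parameter space $\Theta=\mathcal T\times\mathcal N$ is any
product of nondegenerate compact intervals with $\mathcal T\subset\mathbb R^2$
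and $\mathcal N\subset(0,\infty)^3\times(-2\pi^2,\infty)^2$. In particular, the
largest value $\overline\alpha$ of $\alpha$ is arbitrary. Uniformly on $\Theta$
we have $\lambda_l\asymp|l|^2$ and $q_l\asymp|l|^{-2\alpha}$.

The mild solution with $X_0=0$ is
\begin{equation}\label{XY}
X_t=\ee^{-(\kappa y+\eta z)/2}\,Y_t,\quad
Y_t=\sum_{l\in\mathbb N^2}x_l(t)\varphi_l,\quad
x_l(t)=q_l^{1/2}\int_0^t\ee^{-\lambda_l(t-t')}\dd w_l(t').
\end{equation}
The law of $Y$ depends only on $\nu$. It is invariant under $y\mapsto1-y$ and
under the exchange of $y$ and $z$.

A \textit{design} is a deterministic finite set $\DD\subset(0,1]\times D$, and
$\PP_\vartheta$ denotes the law of the values of $X$ on $\DD$. We say that a
coordinate $\vartheta_a$ \textit{cannot be estimated within $\varepsilon$ at
$\vartheta$} if there is $\vartheta'\in\Theta$, obtained by changing only that
coordinate by $\pm2\varepsilon$, such that every estimator $T$ satisfies
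\begin{equation*}
\PP_\vartheta(|T-\vartheta_a|\ge\varepsilon)\lor
\PP_{\vartheta'}(|T-\vartheta'_a|\ge\varepsilon)\ge\frac14.
\end{equation*}
Such a bound applies even if all other coordinates are known.

\section{Estimation from arbitrary observation points}\label{sec3}
For a design $\DD$ with $n$ points, let $\beta=(\alpha-2)\lor0$ and
\begin{equation*}
n_\kappa=\sum_{(t,y,z)\in\DD}\bigl(y\land(1-y)\bigr)^{-2\beta},\qquad
n_\eta=\sum_{(t,y,z)\in\DD}\bigl(z\land(1-z)\bigr)^{-2\beta}.
\end{equation*}
Note that $n_\kappa=n_\eta=n$ when $\alpha\le2$. We write $\KL$ for the
Kullback--Leibler divergence.

\begin{thm}\label{th1}
There are $C,c>0$, depending only on $\Theta$, such that the following hold for
every design and all $\vartheta,\vartheta'\in\Theta$.
\begin{itemize}
\item[(i)] If $\vartheta'$ differs from $\vartheta$ only in $\kappa$, then
$\KL(\PP_\vartheta,\PP_{\vartheta'})\le Cn_\kappa(\kappa-\kappa')^2$. The same
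holds for $\eta$ with $n_\eta$.
\item[(ii)] If $\tau'=\tau$ and $\alpha'=\alpha$, then
$\KL(\PP_\vartheta,\PP_{\vartheta'})\le Cn|\nu-\nu'|^2$.
\item[(iii)] The coordinates $\kappa$, $\eta$, $\theta_2$, $\sigma^2$ cannot be
estimated at $\vartheta$ within $cn_\kappa^{-1/2}$, $cn_\eta^{-1/2}$,
$cn^{-1/2}$, $cn^{-1/2}$, respectively.
\end{itemize}
\end{thm}

The points may be arbitrarily close to each other and to the boundary. The next
example shows that for $\alpha>2$ there is no lower bound for $\kappa$ in terms
of $n$ alone. For $0<h\le1/4$ define
\begin{equation*}
\check\kappa_h=\frac2h\log\biggl|\frac{2X_1(h,1/2)}{X_1(2h,1/2)}\biggr|,\qquad
\check\eta_h=\frac2h\log\biggl|\frac{2X_1(1/2,h)}{X_1(1/2,2h)}\biggr|.
\end{equation*}

\begin{thm}\label{th2}
Let $a\in(2,3)$. As $h\to0$, uniformly over $\vartheta\in\Theta$ with
$\alpha\ge a$,
\begin{equation*}
(\check\kappa_h,\check\eta_h)-(\kappa,\eta)=\OO_\PP(h^{a-2}).
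\end{equation*}
\end{thm}

\begin{rmk}\
\begin{itemize}
\item[(i)] If all sites lie in $[b,1-b]^2$, then
$n_\kappa,n_\eta\le b^{-2\beta}n$. For the thinned data of \cite{TKU3} with
fixed $b$, the rate $\sqrt{mN}$ for $(\kappa,\eta,\theta_2,\sigma^2)$ therefore
cannot be exceeded for any $\alpha>0$.
\item[(ii)] The exponent $2\beta$ cannot be lowered for any $\alpha>2$. For
$2<\alpha<3$, the design of Theorem \ref{th2} has
$n_\kappa^{-1/2}\asymp h^{\alpha-2}$, which is attained. For $\alpha>5/2$, the
regular grid has $n_\kappa\asymp NM^{2\alpha-3}$, which matches Theorem
\ref{th3} below.
\end{itemize}
\end{rmk}

\section{Estimation of the curvature parameters on a grid}\label{sec4}
The design is now $(t_i,y_j,z_k)=(i/N,j/M,k/M)$ with $1\le i\le N$ and
$1\le j,k\le M-1$. Limits are taken as $M\to\infty$ with $N=N(M)$, under the
following condition.
\begin{description}
\item[\textbf{[B1]}] $M\ge8$ and $1\le N\le\overline r^2M^2$ for a constant
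$\overline r$.
\end{description}
This includes the balanced case $N\asymp M^2$ and the single snapshot $N=1$. Put
\begin{equation*}
R=\sqrt N\,M^{1\lor(\alpha-3/2)}.
\end{equation*}

\subsection{The minimax rate}
For a function $U$ on the grid and $l\in\{1,\ldots,M-1\}^2$, define
$U_l\in\mathbb R^N$ by
\begin{equation*}
U_l(i)=\frac1{M^2}\sum_{j,k=1}^{M-1}U(t_i,y_j,z_k)\,\varphi_l(y_j,z_k).
\end{equation*}
Let $p=(p_1,p_2)=(y-\frac12,z-\frac12)$. For a weight
$\omega:[0,\pi]\to[0,\infty)$, we use the contrast function
\begin{equation*}
\mathcal K(\tau';\omega)=\sum_l\omega\Bigl(\frac{\pi|l|}{M}\Bigr)
\bigl|(\ee^{\tau'\cdot p/2}X)_l\bigr|^2,\qquad\tau'\in\mathcal T.
\end{equation*}
Let $\widehat\tau(\omega)$ be a measurable minimizer over $\mathcal T$, and set
$\widehat\tau=\widehat\tau(\mathbf 1_{[\pi/2,\pi]})$. Thus $\widehat\tau$ is the
exponential tilt that leaves the least energy at high spatial frequencies.

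\begin{thm}\label{th3}
Assume [B1].
\begin{itemize}
\item[(i)] There is $c>0$, depending only on $\Theta$ and $\overline r$, such
that $\kappa$ and $\eta$ cannot be estimated within $c/R$ at any
$\vartheta\in\Theta$.
\item[(ii)] $\displaystyle\lim_{A\to\infty}\limsup_{M\to\infty}
\sup_{\vartheta\in\Theta}\PP_\vartheta(R\,|\widehat\tau-\tau|>A)=0$.
\end{itemize}
\end{thm}

\begin{rmk}\
\begin{itemize}
\item[(i)] If $N\asymp M^2$ and $n$ is the number of observations, then
$R\asymp n^{(1/2)\lor((2\alpha-1)/8)}$. For $\alpha<2$, zero initial value and
data on the full grid, this removes the logarithm from the rate for
$(\kappa,\eta)$ in Theorems 4.1 and 4.3 of \cite{TKU3}.
\item[(ii)] When $\kappa\ne0$, the direction of advection
$\eta_1/\theta_1=\eta/\kappa$ inherits the rate $R$. By Theorem \ref{th1}(ii),
$\theta_1=\kappa\theta_2$ itself then still cannot be estimated faster than
$\sqrt n$.
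\end{itemize}
\end{rmk}

\subsection{The efficiency bound for $\alpha>5/2$}
We add the following condition.
\begin{description}
\item[\textbf{[B2]}] $N\to\infty$ and $\sqrt N/M\to r\in[0,\infty)$.
\end{description}
For $\xi\in(0,\pi]$ and $k\in\mathbb Z^2$, let
$\xi_k=((\xi+2\pi k_1)^2+(2\pi k_2)^2)^{1/2}$ and
\begin{equation*}
\chi(\xi)=\frac{\cos(\xi/2)}{\sin^3(\xi/2)},\quad
\Phi_{\alpha,\theta_2}(\xi)=\sum_{k\in\mathbb Z^2}\xi_k^{-2\alpha-2}
\coth\Bigl(\frac{\theta_2\xi_k^2}{2r^2}\Bigr),\quad
F=\frac{s}{2\theta_2}\Phi_{\alpha,\theta_2},
\end{equation*}
where the factor $\coth$ equals $1$ if $r=0$. For $\delta\in[0,\pi/2]$ set
\begin{equation*}
c_\delta=\frac1{32\pi}\int_\delta^\pi\frac{\chi(\xi)^2}{F(\xi)}\dd\xi .
\end{equation*}
Let $\mathcal E=\mathrm{diag}(\mathcal E_1,\mathcal E_2)$ with
\begin{equation*}
\mathcal E_1=\sum_{a=0}^1\int_0^1\!\!\int_0^1(\pd_yY_t(a,z))^2\dd z\,\dd t,\qquad
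\mathcal E_2=\sum_{a=0}^1\int_0^1\!\!\int_0^1(\pd_zY_t(y,a))^2\dd y\,\dd t.
\end{equation*}
The derivatives are taken termwise in \eqref{XY}. For $\alpha>5/2$ these series
converge in mean square, $0<c_0<\infty$, and $\mathcal E_1,\mathcal E_2>0$ almost
surely, since they are squared norms of nonzero centered Gaussian elements.

The best weight depends on $(\alpha,\theta_2)$, for which consistent estimators
suffice. Let $L=\lfloor\sqrt M\rfloor$, put $U_l(0)=0$ and define
\begin{gather*}
\mathcal A_1(U)=\sum_{L\le|l|<2L}|U_l|^2,\qquad
\mathcal A_2(U)=\sum_{2L\le|l|<4L}|U_l|^2,\\
\mathcal A_3(U)=\sum_{L\le|l|<2L}\frac{N}{2\pi^2(l_1^2+l_2^2)}
\sum_{i=1}^N\bigl(U_l(i)-U_l(i-1)\bigr)^2 .
\end{gather*}
Evaluate these at $U=\ee^{\widehat\tau\cdot p/2}X$. Let $\widetilde\alpha$ and
$\widetilde\theta_2$ be the projections of
$\log(\mathcal A_1/\mathcal A_2)/\log4$ and $\mathcal A_3/\mathcal A_1$ onto
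their parameter intervals. The first is a spectral form of the two-scale
estimators in \cite{Bos,TKU3}. For $\delta\in(0,\pi/2]$, define
\begin{equation*}
\widetilde\tau_\delta=\widehat\tau\bigl(\mathbf 1_{[\delta,\pi]}/
\Phi_{\widetilde\alpha,\widetilde\theta_2}\bigr).
\end{equation*}

\begin{thm}\label{th4}
Assume [B1] and [B2]. Fix $\nu\in\mathcal N$ with $\alpha>5/2$ and
$\tau\in\mathrm{Int}(\mathcal T)$. Let $\tau_M=\tau+u_M/R$ for a bounded sequence
$u_M\in\mathbb R^2$, and let $Z$ be a standard normal vector in $\mathbb R^2$
independent of $\mathcal E$.
\begin{itemize}
\item[(i)] There are random vectors $\Lambda_M$ and nonnegative definite random
matrices $\mathcal I_M$, not depending on $u_M$, such that under
$\PP_{\tau,\nu}$,
\begin{gather*}
\log\frac{\dd\PP_{\tau_M,\nu}}{\dd\PP_{\tau,\nu}}
=u_M^\TT\Lambda_M-\frac12u_M^\TT\mathcal I_Mu_M+o_\PP(1),\\
(\Lambda_M,\mathcal I_M)\dto\bigl((c_0\mathcal E)^{1/2}Z,\ c_0\mathcal E\bigr).
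\end{gather*}
\item[(ii)] For each $\delta\in(0,\pi/2]$, under $\PP_{\tau_M,\nu}$,
\begin{equation*}
R\,(\widetilde\tau_\delta-\tau_M)\dto(c_\delta\mathcal E)^{-1/2}Z .
\end{equation*}
\end{itemize}
\end{thm}

\begin{rmk}
Part (i) is local asymptotic mixed normality. Let $\ell$ be a bounded,
continuous, nondecreasing function on $[0,\infty)$ with $\ell(0)=0$. The minimax
theorem for such models (Jeganathan \cite{Jeg}; see also \cite[Chapter 6]{LY})
states that all estimators $T_M$, even those that use $\nu$, satisfy
\begin{equation*}
\lim_{A\to\infty}\liminf_{M\to\infty}\sup_{|u|\le A}
\EE_{\tau+u/R,\nu}\bigl[\ell(|R(T_M-\tau)-u|)\bigr]
\ge\EE\bigl[\ell(|(c_0\mathcal E)^{-1/2}Z|)\bigr].
\end{equation*}
By (ii), the left side for $T_M=\widetilde\tau_\delta$ equals the right side with
$c_\delta$ in place of $c_0$. Since $c_\delta\uparrow c_0$ as
$\delta\downarrow0$, the bound is sharp. Ignorance of the damping parameter
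changes neither the rate nor the constant.
\end{rmk}

\section{Proofs}\label{sec5}
The following conventions are used throughout.
\begin{enumerate}
\item[1.] The constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on
$\Theta$ and, on the grid, on $\overline r$ and the class of weights, unless
stated otherwise. For symmetric matrices these symbols refer to the order of
quadratic forms.
\item[2.] $V$ is the restriction of $Y$ to the design and $\Sigma$ is its
covariance. We put $\langle U,U'\rangle_\Sigma=U^\TT\Sigma^{-1}U'$, with norm
$\|\cdot\|_\Sigma$. This inner product does not depend on the choice of linear
coordinates.
\item[3.] A function is identified with the operator of multiplication by it.
\end{enumerate}
Let $g=\ee^{\epsilon_1y+\epsilon_2z}$. By \eqref{XY} and the formula for the
Gaussian density, under $\PP_{\tau,\nu}$,
\begin{equation}\label{LR}
\log\frac{\dd\PP_{\tau+2\epsilon,\nu}}{\dd\PP_{\tau,\nu}}
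=\tr\log g-\langle V,(g-1)V\rangle_\Sigma-\frac12\|(g-1)V\|_\Sigma^2 .
\end{equation}
Since $\EE\langle V,(g-1)V\rangle_\Sigma=\tr(g-1)$ and
$0\le g-1-\log g\lesssim|\epsilon|^2$, it follows that
\begin{equation}\label{KL}
\KL(\PP_{\tau,\nu},\PP_{\tau+2\epsilon,\nu})
\lesssim\EE\|(g-1)V\|_\Sigma^2+n|\epsilon|^2 .
\end{equation}

\subsection{Proofs of the results in Section \ref{sec3}}
\subsubsection{Proof of Theorem \ref{th1}}
Part (iii) follows from (i) and (ii). Indeed, for small $c$ the alternative can
be chosen in $\Theta$ and has $\KL\le1/2$. By Pinsker's inequality, the two error
probabilities of any test then sum to at least $1/2$.

\textbf{Step 1:} We describe $\|\cdot\|_\Sigma$ and prove (ii). By \eqref{XY},
the reproducing kernel Hilbert space $\mathcal H$ of $Y$ consists of the
functions $u=\sum_lu_l(t)\varphi_l$ with $u_l$ absolutely continuous, $u_l(0)=0$
and
\begin{align}
\|u\|_{\mathcal H}^2&=\sum_l\frac1{q_l}\int_0^1(u_l'+\lambda_lu_l)^2\dd t
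\nonumber\\
&=\sum_l\frac1{q_l}\biggl\{\int_0^1\bigl((u_l')^2+\lambda_l^2u_l^2\bigr)\dd t
+\lambda_lu_l(1)^2\biggr\}<\infty .\label{rkhs}
\end{align}
The last term in braces is at most the integral before it. Expand $u$ in the
orthonormal basis $\phi_{k,l}=\sqrt2\sin((k-\frac12)\pi t)\varphi_l$ of $L^2$,
where $k\in\mathbb N$, and put
\begin{equation*}
\|u\|_a^2=\sum_{k,l}|l|^{2a}(k+|l|^2)^2u_{k,l}^2,\qquad a\ge0 .
\end{equation*}
Then $\|u\|_{\mathcal H}\asymp\|u\|_\alpha$. The expansion converges uniformly
for $u\in\mathcal H$, because $\sum_{k,l}\|\phi_{k,l}\|_\alpha^{-2}<\infty$.

Let $\rho:\mathcal H\to\mathbb R^{\DD}$ be the restriction to $\DD$. It is onto,
since $\mathcal H$ contains all smooth functions with compact support in
$(0,1]\times D$. Hence $\Sigma=\rho\rho^*$ is invertible and
\begin{equation}\label{minnorm}
\|U\|_\Sigma=\min\{\|u\|_{\mathcal H}:\rho u=U\}.
\end{equation}
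If $\alpha'=\alpha$, passing from $\nu$ to $\nu'$ changes each $\log q_l$ and
$\log\lambda_l$ by at most $C|\nu-\nu'|$. By \eqref{rkhs} and \eqref{minnorm},
the eigenvalues $\varrho_1,\ldots,\varrho_n$ of $(\Sigma')^{-1}\Sigma$ then
satisfy $|\log\varrho_i|\lesssim|\nu-\nu'|$. As
$\KL=\frac12\sum_i(\varrho_i-1-\log\varrho_i)$, this proves (ii).

\textbf{Step 2:} We reduce (i) to dyadic strips along the boundary. By symmetry
and \eqref{KL}, it suffices to show that $\EE\|fV\|_\Sigma^2\lesssim n_\kappa$
for $f(y)=(\ee^{\epsilon_1y}-1)/\epsilon_1$. Each derivative of $f$ is bounded
uniformly in $\epsilon_1$. Let $\|\cdot\|_\HS$ be the Hilbert--Schmidt norm for
maps from $(\mathcal H,\|\cdot\|_\alpha)$ to $(\mathbb R^\DD,\|\cdot\|_\Sigma)$.
For any multiplier $f$,
\begin{equation}\label{HS}
\EE\|fV\|_\Sigma^2\asymp\|f\rho\|_\HS^2
=\sum_{k,l}\frac{\|f\rho\phi_{k,l}\|_\Sigma^2}{\|\phi_{k,l}\|_\alpha^2},
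\qquad\text{and}\qquad\|\rho u\|_\Sigma\lesssim\|u\|_\alpha .
\end{equation}

Take a smooth $\zeta$ with $\zeta=1$ on $(-\infty,1]$ and $\zeta=0$ on
$[2,\infty)$. For $j\ge3$ let $h_j=2^{-j}$,
$\zeta_j(y)=\zeta(2^jy)-\zeta(2^{j+1}y)$ and
\begin{equation*}
f_j(y)=(f(y)-f(0))\zeta_j(y),\qquad\overline f_j(y)=(f(y)-f(1))\zeta_j(1-y).
\end{equation*}
Then $f=f_*+\sum_jf_j+\sum_j\overline f_j$, where $f_*$ is smooth and is constant
on $[0,1/8]$ and on $[7/8,1]$. By reflection, we need only bound the
contributions of $f_*$ and $\sum_jf_j$. The support of $f_j$ lies in
$[h_j/2,2h_j]$. Let $n_j$ be the number of design points with $y$ in this
interval. We discard the $j$ with $n_j=0$, which leaves finitely many, and note
that
\begin{equation}\label{nj}
\sum_jn_jh_j^{-2\beta}\lesssim n_\kappa .
\end{equation}

Multiplication by a function $v(y)$ preserves $k$ and $l_2$. It acts on $l_1$ by
the matrix
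\begin{equation}\label{hat}
v_{m,l_1}=\widehat v(m-l_1)-\widehat v(m+l_1),\qquad
\widehat v(x)=\int_0^1v(y)\cos(\pi xy)\dd y .
\end{equation}
Write $l'=(m,l_2)$ and fix an integer $d\ge\overline\alpha+4$. The even
$2$-periodic extension of $f_*$ is smooth, so
$|(f_*)_{m,l_1}|\lesssim(1+|m-l_1|)^{-d}$. Moreover,
$\|\phi_{k,l'}\|_\alpha/\|\phi_{k,l}\|_\alpha\le(1+|m-l_1|)^{\alpha+2}$. By
Young's inequality, $\|f_*u\|_\alpha\lesssim\|u\|_\alpha$. Since $\rho f_*$ has
rank at most $n$, we get $\|f_*\rho\|_\HS^2\lesssim n\le n_\kappa$.

Let $\Pi_j$ be the projection onto the $\phi_{k,l}$ with $k+|l|^2\le h_j^{-2}$.
We split $f_j=f_j(1-\Pi_j)+f_j\Pi_j$.

\textbf{Step 3:} We bound the high frequency parts. Write $h=h_j$. Since
$|f_j^{(i)}|\lesssim h^{1-i}$ for each $i$, integration by parts gives
\begin{equation*}
|\widehat f_j(x)|+h^{-1}|(\widehat f_j)'(x)|\lesssim h^2(1+h|x|)^{-d},
\qquad x\in\mathbb R .
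\end{equation*}
The function $\widehat f_j$ is even and $0\le(m+l_1)-|m-l_1|\le2l_1$. Hence
\begin{equation*}
|(f_j)_{m,l_1}|\lesssim h^2(1\land hl_1)(1+h|m-l_1|)^{-d}.
\end{equation*}
If $k+|l|^2>h^{-2}$, then
\begin{equation*}
\frac{k+|l'|^2}{k+|l|^2}\le(1+h|m-l_1|)^2,\qquad
\frac{|l'|}{|l|}\le1+\frac{|m-l_1|}{l_1}\le\frac{1+h|m-l_1|}{1\land hl_1}.
\end{equation*}
For fixed $(k,l_2)$, the matrix of $f_j(1-\Pi_j)$ in the basis
$\phi_{k,l}/\|\phi_{k,l}\|_\alpha$ is therefore bounded entrywise by
\begin{equation*}
Ch^2(1\land hl_1)^{1-\alpha}(1+h|m-l_1|)^{-2}.
\end{equation*}
The columns $l_1\ge1/h$ form an operator of norm $\lesssim h$, by Young's
inequality. For $l_1<1/h$ we have $(hl_1)^{1-\alpha}\le h^{-\beta}(hl_1)^{-1}$.
The squared entries of these columns thus sum to at most
$Ch^{4}h^{-2-2\beta}h^{-1}\sum_{l_1}l_1^{-2}\lesssim h^{1-2\beta}$. It follows
that $\|f_j(1-\Pi_j)u\|_\alpha\lesssim h^{1/2-\beta}\|u\|_\alpha$.

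The map $\rho f_j(1-\Pi_j)$ has rank at most $n_j$. The Cauchy--Schwarz
inequality and \eqref{nj} give
\begin{equation*}
\sum_j\|\rho f_j(1-\Pi_j)\|_\HS\lesssim\sum_jn_j^{1/2}h_j^{1/2-\beta}
\lesssim n_\kappa^{1/2}.
\end{equation*}

\textbf{Step 4:} We localize the low frequency parts around the design. For each
of the $n_j$ points $(t,y,z)$ in the $j$-th strip, take the rectangles with
centers $(t,\pm z+2i)$, $i\in\mathbb Z$, and half-sides $h_j^2$ and $h_j$. Let
$\psi_j(t,z)$ be the indicator of their union, convolved with a fixed product of
even mollifiers rescaled to $[-h_j^2,h_j^2]\times[-h_j,h_j]$. Then $\psi_j$ is
even and $2$-periodic in $z$, and it equals $1$ at these points. Hence
$\rho f_j\Pi_j=\rho\psi_jf_j\Pi_j$.

Fix $(k,l)$ and put $u_j=\psi_jf_j\Pi_j\phi_{k,l}$, which is zero unless
$k+|l|^2\le h_j^{-2}$. The function $u_j$ vanishes at $t=0$, and its odd
$2$-periodic extension in $y$ and $z$ is smooth. Its support in $[0,1]^3$ has
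volume $\lesssim n_jh_j^4$. On this support $|\sin(\pi l_1y)|\lesssim l_1h_j$, so
Leibniz' rule gives
\begin{equation*}
|\pd_t^{i_0}\pd_y^{i_1}\pd_z^{i_2}u_j|\lesssim l_1h_j^{2-2i_0-i_1-i_2}.
\end{equation*}
For even integers $a$, Parseval's identity yields, with
$\Delta=\pd_y^2+\pd_z^2$,
\begin{equation*}
\|u_j\|_a\asymp\|\pd_t\Delta^{a/2}u_j\|_{L^2}+\|\Delta^{a/2+1}u_j\|_{L^2}
\lesssim l_1n_j^{1/2}h_j^{2-a}.
\end{equation*}
By H\"older's inequality, this bound on $\|u_j\|_a$ extends to all
$a\in[0,2\overline\alpha]$. For $j\le j'$ we obtain
\begin{equation*}
|\langle u_j,u_{j'}\rangle_\alpha|\le\|u_j\|_{2\alpha}\|u_{j'}\|_0
\lesssim l_1^2\,2^{-\alpha(j'-j)}\,n_j^{1/2}h_j^{2-\alpha}\,
n_{j'}^{1/2}h_{j'}^{2-\alpha}.
\end{equation*}
Therefore
$\|\sum_ju_j\|_\alpha^2\lesssim|l|^2\sum_{j:h_j|l|\le1}n_jh_j^{4-2\alpha}$. Using
\eqref{HS} and $\sum_k(k+|l|^2)^{-2}\le|l|^{-2}$, we conclude that
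\begin{equation*}
\Bigl\|\sum_j\rho f_j\Pi_j\Bigr\|_\HS^2
\lesssim\sum_jn_j\sum_{|l|\le1/h_j}(h_j|l|)^{4-2\alpha}|l|^{-4}
\lesssim\sum_jn_jh_j^{-2\beta}\lesssim n_\kappa .
\end{equation*}
Steps 2--4 together prove (i). \qed

\subsubsection{Proof of Theorem \ref{th2}}
Write $Y(y)=Y_1(y,1/2)$. Since $|2\sin x-\sin2x|\lesssim1\land|x|^3$, $\alpha\ge a$
and $a<3$,
\begin{equation*}
\EE[(2Y(h)-Y(2h))^2]\lesssim\sum_l|l|^{-2a-2}(1\land h|l|)^6=\OO(h^{2a}).
\end{equation*}
The variable $Y(2h)$ is centered Gaussian, and the mode $l=(1,1)$ alone
contributes at least $ch^2$ to its variance. Thus $1/Y(2h)=\OO_\PP(1/h)$ and
$2Y(h)/Y(2h)=1+\OO_\PP(h^{a-1})$. By \eqref{XY},
\begin{equation*}
\check\kappa_h-\kappa=\frac2h\log\biggl|\frac{2Y(h)}{Y(2h)}\biggr|
=\OO_\PP(h^{a-2}).
\end{equation*}
The proof for $\check\eta_h$ is the same. \qed

\subsection{Auxiliary results for the grid}
We work in the coordinates $(U_l)_l$, with the inner product
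$(U,U')=\sum_lU_l^\TT U'_l$. By discrete orthogonality of the sines, this is
$M^{-2}$ times the sum of $UU'$ over the grid.

On the grid, each $\varphi_{l'}$ with $l'\in\mathbb N^2$ either vanishes or equals
$\pm\varphi_l$ for exactly one $l\in\{1,\ldots,M-1\}^2$. Hence the $V_l$ are
independent, with covariance matrices
\begin{equation}\label{alias}
\Sigma_l=\sum_{k\in\mathbb Z^2}q_{l+2Mk}\,\mathsf C(\lambda_{l+2Mk}),\qquad
\mathsf C(\lambda)_{i,i'}
=\frac{\ee^{-\lambda|i-i'|/N}-\ee^{-\lambda(i+i')/N}}{2\lambda}.
\end{equation}
Here $q$ and $\lambda$ are extended to negative indices by their formulas. For a
matrix $G$ acting by $(GU)_{l'}=\sum_lG_{l',l}U_l$, define the norm $[G]$ by
\begin{equation*}
[G]^2=N\sum_{l,l'}G_{l',l}^2\Bigl(1\lor\frac{|l'|}{|l|}\Bigr)^{2\alpha+2}.
\end{equation*}

\begin{lem}\label{lem1}
Under [B1], $\EE\|GV\|_\Sigma^2\lesssim[G]^2$. For fixed $a>0$ and $|l|\ge aM$,
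we have $\Sigma_l\asymp M^{-2\alpha-2}I$, with constants depending also on $a$.
\end{lem}
\begin{proof}
For $u\in\mathbb R^N$ and $u_0=0$, the Markov property gives
\begin{equation}\label{prec}
u^\TT\mathsf C(\lambda)^{-1}u=\frac{2\lambda}{1-\ee^{-2\lambda/N}}
\sum_{i=1}^N(u_i-\ee^{-\lambda/N}u_{i-1})^2,
\end{equation}
and the prefactor is $\asymp N+\lambda$. This identity and the row sums of
$\mathsf C(\lambda)$ show that
\begin{equation*}
(N+\lambda)^{-1}I\lesssim\mathsf C(\lambda)\lesssim(N+\lambda)\lambda^{-2}I .
\end{equation*}
Now $N\lesssim M^2$ and $|l+2Mk|\ge M|k|$. So the terms $k\ne0$ in \eqref{alias}
sum to at most $CM^{-2\alpha-2}I$, while the term $k=0$ is at least
$cM^{-2\alpha-2}I$. Thus $\Sigma_l\asymp q_l\mathsf C(\lambda_l)$, and the second
claim follows.

A centered vector $u$ with covariance $\mathsf C(\lambda)$ satisfies
$\EE u_i^2\le1/\lambda$ and $\EE(u_i-u_{i-1})^2\lesssim1/(N+\lambda)$. By
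\eqref{prec},
\begin{equation*}
\tr\bigl(\mathsf C(\lambda')^{-1}\mathsf C(\lambda)\bigr)
\lesssim N(N+\lambda')\biggl\{\frac1{N+\lambda}
+\frac{(\lambda')^2}{(N+\lambda')^2\lambda}\biggr\}
\lesssim N\Bigl(1\lor\frac{\lambda'}{\lambda}\Bigr).
\end{equation*}
The first claim follows from
$\EE\|GV\|_\Sigma^2=\sum_{l,l'}G_{l',l}^2\tr(\Sigma_{l'}^{-1}\Sigma_l)$.
\end{proof}

We next isolate the boundary part of a multiplier $f(y)$. Let $K\ge2$ be an
integer with $K^3\le M$. For $m\ge M/K$ and $l_2\le K$, define
\begin{equation*}
(B_fU)_{(m,l_2)}=\frac{\pi\chi(\pi m/M)}{2M^3}\sum_{l_1\le K}
l_1\bigl\{(-1)^{m+l_1}f'(1)-f'(0)\bigr\}U_{(l_1,l_2)},
\end{equation*}
and let all other components of $B_fU$ be zero. For these $(m,l_2)$,
\begin{equation}\label{BV}
(B_fV)_{(m,l_2)}=\frac{\chi(\pi m/M)}{\sqrt8\,M^3}
\bigl\{(-1)^mf'(1)\gamma_{1,l_2}-f'(0)\gamma_{0,l_2}\bigr\},
\end{equation}
where $\gamma_{a,l_2}=\sqrt2\pi\sum_{l_1\le K}(-1)^{al_1}l_1V_{(l_1,l_2)}$.

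\begin{lem}\label{lem2}
If $f$ and $\widetilde f$ have $C^4[0,1]$-norms at most $1$, then, with constants
independent of $K$,
\begin{equation*}
[f(y)\widetilde f(z)]\lesssim R,\qquad[f(y)-B_f]\lesssim\sqrt NM+R/K .
\end{equation*}
\end{lem}
\begin{proof}
On the grid, $f(y)$ acts on $l_1$ by the matrix
\begin{equation*}
f^M_{m,l_1}=\frac2M\sum_{j=1}^{M-1}f(y_j)\sin(\pi my_j)\sin(\pi l_1y_j)
=\mathsf c(m-l_1)-\mathsf c(m+l_1).
\end{equation*}
Here $\mathsf c(x)=\sum_{i\in\mathbb Z}\widehat f(x+2Mi)$, with $\widehat f$ as in
\eqref{hat}, is the discrete Fourier coefficient of the even $2$-periodic
extension of $f$. For integers $x\ne0$, integration by parts gives
\begin{equation*}
\widehat f(x)=\frac{(-1)^xf'(1)-f'(0)}{\pi^2x^2}+\OO(x^{-4}).
\end{equation*}
Both $m-l_1$ and $m+l_1$ are at distance at least $|m-l_1|$ from $2M\mathbb Z$.
Hence
\begin{equation}\label{near}
|f^M_{m,l_1}|\lesssim(1+|m-l_1|)^{-2}.
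\end{equation}

Let $\mathsf g(x)=\sum_i(\pi(x+2Mi))^{-2}=(2M\sin(\pi x/(2M)))^{-2}$. If
$m\ge2l_1$, the interval $[m-l_1,m+l_1]$ is at distance at least $m/2$ from
$2M\mathbb Z$, so $|\mathsf g''|\lesssim m^{-4}$ on it. Also
$-2\mathsf g'(m)=\pi\chi(\pi m/M)/(2M^3)$. Taylor's formula gives, for
$m\ge2l_1$,
\begin{equation}\label{far}
f^M_{m,l_1}=\frac{\pi l_1\chi(\pi m/M)}{2M^3}\bigl\{(-1)^{m+l_1}f'(1)-f'(0)\bigr\}
+\OO\Bigl(\frac{l_1^2}{m^4}\Bigr)=\OO\Bigl(\frac{l_1}{m^3}\Bigr).
\end{equation}

By \eqref{near}, the pairs with $|l'|<2|l|$ contribute $\OO(NM^2)$ to
$[f\widetilde f]^2$. For the other pairs we may assume by symmetry that
$|l'|=l_1'=m$. We sum over $l_2'$ using \eqref{near} and apply \eqref{far}. The
remaining term with index $(m,l)$ is at most a constant times
\begin{equation}\label{term}
N\frac{l_1^2}{m^6}\Bigl(\frac m{|l|}\Bigr)^{2\alpha+2}
\le\frac N{m^4}\Bigl(\frac m{|l|}\Bigr)^{2\alpha}
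\le NM^{(2\alpha-5)\lor0}\frac m{|l|^5}=\frac{R^2}{M^2}\frac m{|l|^5}.
\end{equation}
Summing over $m<M$ and $l$ proves the first bound.

The matrix $B_f$ is supported on pairs with $|l|\le K$ and $m\ge M/K\ge K^2$.
There $m\ge2|l|$ and $l_1/m\le1/K$, so \eqref{far} shows that the entries of
$f-B_f$ are $\OO(K^{-1}l_1m^{-3})$. Finally, the sum of \eqref{term} over the
pairs with $|l|>K$ or $m<M/K$ is $\OO(R^2/K^2)$. This proves the second bound.
\end{proof}

Fix $\delta\in(0,\pi/2]$ and $C_0\ge1$. We consider functions $\omega$ that
vanish on $[0,\delta)$ and are $C^1$ on $[\delta,\pi]$, with $\|\omega\|_{C^1}$
taken on $[\delta,\pi]$. Let $\mathcal W$ be the class of those with
$\|\omega\|_{C^1}\le C_0$ and $\omega\ge1/C_0$ on $[\delta,\pi]$. Define
\begin{equation*}
(\Omega_\omega U)_l=M^{2\alpha+2}\omega(\pi|l|/M)U_l,\qquad
\LL_\Omega(G)=(V,\Omega GV)-\tr(\Omega G\Sigma),
\end{equation*}
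and abbreviate $\LL_{\Omega_\omega}$ to $\LL_\omega$. By Lemma \ref{lem1},
\begin{equation}\label{Om}
|(U,\Omega_\omega U')|\lesssim\|\omega\|_\infty\|U\|_\Sigma\|U'\|_\Sigma .
\end{equation}
Let $\Omega=\Sigma^{-1}$, or $\Omega=\Omega_\omega$ with $\omega$ deterministic
and bounded. Then $\Sigma^{1/2}\Omega\Sigma^{1/2}$ has bounded operator norm. The
variance formula for Gaussian quadratic forms gives, in the Frobenius norm,
\begin{equation}\label{var}
\EE[\LL_\Omega(G)^2]\le2\|\Sigma^{1/2}\Omega G\Sigma^{1/2}\|_{\mathrm F}^2
\lesssim\|\Sigma^{-1/2}G\Sigma^{1/2}\|_{\mathrm F}^2
=\EE\|GV\|_\Sigma^2\lesssim[G]^2 .
\end{equation}
Since $\omega=\omega(\delta)\mathbf 1_{[\delta,\pi]}
+\int_\delta^\pi\omega'(a)\mathbf 1_{[a,\pi]}\dd a$ and $\LL_\omega$ is linear in
$\omega$, we also have
\begin{equation}\label{supw}
\EE[\LL^*(G)]\lesssim[G],\qquad\text{where }
\LL^*(G)=\sup_{\|\omega\|_{C^1}\le1}|\LL_\omega(G)| .
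\end{equation}

Let $G_\epsilon=\ee^{\epsilon\cdot p}$, with $\epsilon\ne0$ in the bounded set
$(\mathcal T-\mathcal T)/2$. Suppose that $\mathsf T$ is a random seminorm on
multipliers, continuous for the $C^1$-norm, such that
$\EE[\mathsf T(p_1^{i}p_2^{i'})]\le A$ for all $i,i'\ge0$. Expanding the
exponential shows that
\begin{equation}\label{series}
\EE\sup_\epsilon\frac{\mathsf T(G_\epsilon-1)}{|\epsilon|}
+\EE\sup_\epsilon\frac{\mathsf T(G_\epsilon-1-\epsilon\cdot p)}{|\epsilon|^2}
\lesssim A .
\end{equation}
The $C^4$-norms of $(y-\frac12)^i$ are bounded uniformly in $i$. By Lemmas
\ref{lem1} and \ref{lem2} and by \eqref{supw}, we may thus use \eqref{series}
with $A=CR$ for each of $\mathsf T(G)=[G]$, $\|GV\|_\Sigma$ and $\LL^*(G)$. The
same argument for functions of $y$ alone, with $\epsilon_2=0$, applies to
$\mathsf T(f)=\|(f-B_f)V\|_\Sigma$ with $A=C(\sqrt NM+R/K)$.

\subsection{Proofs of the results in Section \ref{sec4}}
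\subsubsection{Proof of Theorem \ref{th3}}
By \eqref{KL} and Lemmas \ref{lem1} and \ref{lem2}, changing $\kappa$ or $\eta$ by
$2\varepsilon$ gives $\KL\lesssim R^2\varepsilon^2$. Part (i) follows as in
Theorem \ref{th1}(iii).

For (ii) we prove more. Along every sequence of true parameters in $\Theta$, and
for every choice of weights $\omega\in\mathcal W$, possibly depending on the
data,
\begin{equation}\label{rate}
\widehat\epsilon:=(\widehat\tau(\omega)-\tau)/2=\OO_\PP(1/R).
\end{equation}

\textbf{Step 1:} We decompose the contrast function. By \eqref{XY},
$\ee^{(\tau+2\epsilon)\cdot p/2}X=\ee^{-(\kappa+\eta)/4}G_\epsilon V$. Up to a
positive factor not depending on $\epsilon$, the difference
$\mathcal K(\tau+2\epsilon;\omega)-\mathcal K(\tau;\omega)$ therefore equals
\begin{equation}\label{contrast}
2\tr\bigl(\Omega_\omega(G_\epsilon-1)\Sigma\bigr)+2\LL_\omega(G_\epsilon-1)
+H_\omega(\epsilon),
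\end{equation}
where $H_\omega(\epsilon)=((G_\epsilon-1)V,\Omega_\omega(G_\epsilon-1)V)\ge0$. By
the symmetry of the grid,
\begin{equation*}
(G_\epsilon)_{l,l}=\prod_{a=1}^2\biggl\{\frac2M\sum_{j=1}^{M-1}
\sin^2(\pi l_ay_j)\cosh\bigl(\epsilon_a(y_j-\tfrac12)\bigr)\biggr\}.
\end{equation*}
The numbers $\frac2M\sin^2(\pi l_ay_j)$ sum to $1$, and those with
$|y_j-\frac12|\le\frac18$ sum to at most $3/4$. Hence
$(G_\epsilon)_{l,l}-1\asymp|\epsilon|^2$, and by Lemma \ref{lem1},
\begin{equation}\label{trace}
\tr\bigl(\Omega_\omega(G_\epsilon-1)\Sigma\bigr)\asymp NM^2|\epsilon|^2 .
\end{equation}
Since \eqref{contrast} is nonpositive at $\widehat\epsilon$, \eqref{series}
yields
\begin{equation}\label{basic}
cNM^2|\widehat\epsilon|^2+H_\omega(\widehat\epsilon)
\le|\widehat\epsilon|\,\OO_\PP(R).
\end{equation}
This proves \eqref{rate} when $R/(\sqrt NM)$ is bounded. Passing to subsequences,
we may assume from now on that $\sqrt NM/R\to0$. Then $R^2=NM^{2\alpha-3}$ for
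large $M$.

\textbf{Step 2:} We bound $H_\omega$ from below. Define the seminorm
$\|U\|_+^2=M^{2\alpha+2}\sum_{l_1\ge M/2}|U_l|^2$. Then
$\|U\|_+\lesssim\|U\|_\Sigma$ and
$H_\omega(\epsilon)\gtrsim\|(G_\epsilon-1)V\|_+^2$. With
$f=\ee^{\epsilon_1p_1}-1$, we have
$G_\epsilon-1=\ee^{\epsilon_2p_2}f+(\ee^{\epsilon_2p_2}-1)$. Functions of $z$
commute with the projection onto $\{l_1\ge M/2\}$, so
\begin{equation*}
H_\omega(\epsilon)^{1/2}\ge c\|B_fV\|_+-C\|(f-B_f)V\|_\Sigma
-C|\epsilon|\,\|V\|_\Sigma .
\end{equation*}
In \eqref{BV}, keep only $l_2=1$ and $m\in[M/2,3M/4]$, where
$\chi(\pi m/M)\ge c$. Apply the parallelogram law to pairs of consecutive $m$.
Since $|f'(0)|\gtrsim|\epsilon_1|$, this gives
\begin{equation*}
\|B_fV\|_+^2\gtrsim M^{2\alpha-3}\epsilon_1^2|\gamma_{0,1}|^2
=R^2\epsilon_1^2\,|\gamma_{0,1}|^2/N .
\end{equation*}
The vector $\gamma_{0,1}$ is centered Gaussian, and
$\EE|\gamma_{0,1}|^2\ge2\pi^2\tr\Sigma_{(1,1)}\gtrsim N$. Diagonalizing its
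covariance, we obtain for $x>0$
\begin{equation*}
\PP(|\gamma_{0,1}|^2\le x^2N)
\le\ee\,\EE\exp\Bigl(-\frac{|\gamma_{0,1}|^2}{x^2N}\Bigr)
\le\ee\Bigl(1+\frac{2\EE|\gamma_{0,1}|^2}{x^2N}\Bigr)^{-1/2}\lesssim x .
\end{equation*}

Repeat the argument with $y$ and $z$ exchanged, and use \eqref{series} and
$\EE\|V\|_\Sigma^2\le NM^2$. We find nonnegative random variables $\Xi_K$ and
$\Xi_K'$ such that
\begin{equation*}
\inf_{\omega\in\mathcal W}\inf_\epsilon
\frac{H_\omega(\epsilon)^{1/2}}{R|\epsilon|}\ge\Xi_K-\Xi_K',\quad
\PP(\Xi_K\le x)\lesssim x,\quad\EE\,\Xi_K'\lesssim\frac{\sqrt NM}R+\frac1K ,
\end{equation*}
with constants independent of $K$. The probability that this infimum is below $x$
thus has upper limit at most $C(x+1/(Kx))$. As $K$ is arbitrary, the upper limit
is at most $Cx$. Together with \eqref{basic}, this proves \eqref{rate}. \qed

\subsubsection{Proof of Theorem \ref{th4}}
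Here $R^2=NM^{2\alpha-3}$ and $\sqrt NM/R\to0$. The law of $V$ does not depend on
the curvature parameters, so statements about $V$ hold under both $\tau$ and
$\tau_M$.

\textbf{Step 1:} We prove a joint limit theorem. Let either
$\Omega=\Omega_\omega$ with a fixed $\omega\in\mathcal W$, or
$\Omega=\Sigma^{-1}$. In the second case put $\omega=1/F$. For $a,a'\in\{1,2\}$
define
\begin{equation*}
S_a=R^{-1}\LL_\Omega(p_a),\qquad J_{a,a'}=R^{-2}(p_aV,\Omega p_{a'}V).
\end{equation*}
With $\mathfrak m(v)=\frac1{8\pi}\int_0^\pi v\chi^2\dd\xi$, we claim that
\begin{equation}\label{joint}
(S,J)\dto\bigl((\mathfrak m(\omega^2F)\mathcal E)^{1/2}Z,\
\mathfrak m(\omega)\mathcal E\bigr).
\end{equation}

Let $B_1=B_{p_1}$, and let $B_2$ be its analogue in $z$. Define $(S^K,J^K)$ by
replacing $p_a$ with $B_a$. By Lemmas \ref{lem1} and \ref{lem2}, \eqref{Om} and
\eqref{var},
\begin{equation}\label{approx}
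\limsup_{M\to\infty}\EE\bigl[|S-S^K|+|J-J^K|\bigr]\lesssim1/K .
\end{equation}
Both $B_1V$ and $B_2V$ are functions of $(V_l)_{|l|\le K}$. Their supports and
the set $\{|l|\le K\}$ are pairwise disjoint. Hence $J^K$ is diagonal and
$\tr(\Omega B_a\Sigma)=0$. Given $(V_l)_{|l|\le K}$, the variables $S_1^K$ and
$S_2^K$ are independent and centered normal, with variances
$R^{-2}(B_aV,\Omega\Sigma\Omega B_aV)$.

We compute the limits for fixed $K$, allowing constants to depend on $K$. Let
$m\ge M/K$, $l_2\le K$ and $T=M^{2\alpha+2}\Sigma_{(m,l_2)}$. Every $\lambda$
appearing in \eqref{alias} for this index satisfies $\lambda/N\ge c$. Thus
$0\le T_{i,i'}\le C\ee^{-c|i-i'|}$. From
$\sum_{i\in\mathbb Z}\ee^{-x|i|}=\coth(x/2)$ and [B2], uniformly in $m$ and $i$,
\begin{equation*}
\sum_{i'=1}^NT_{i,i'}=F(\pi m/M)+o(1)+\OO(\ee^{-ci}+\ee^{-c(N-i)}).
\end{equation*}
Let $\gamma=\gamma_{a,l_2}$ with $a\in\{0,1\}$. By \eqref{alias}, $\gamma(i)$
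differs by $\OO(M^{-\alpha-1})$ in $L^2(\PP)$ from the value at $t_i$ of the
continuous process
\begin{equation*}
g_{a,l_2}(t)=\sqrt2\pi\sum_{l_1\le K}(-1)^{al_1}l_1x_{(l_1,l_2)}(t).
\end{equation*}
This process satisfies $\EE(g_{a,l_2}(t)-g_{a,l_2}(t'))^2\le C|t-t'|$. Since
$N\to\infty$, it follows that $\EE|T\gamma-F(\pi m/M)\gamma|^2=o(N)$ uniformly in
$m$. As $T\asymp I$, also $\EE|T^{-1}\gamma-\gamma/F(\pi m/M)|^2=o(N)$.

Inserting \eqref{BV}, we obtain for both choices of $\Omega$
\begin{equation*}
J^K_{1,1}=\frac1{8M}\sum_{m\ge M/K}(\omega\chi^2)\Bigl(\frac{\pi m}M\Bigr)
\sum_{l_2\le K}\frac{|(-1)^m\gamma_{1,l_2}-\gamma_{0,l_2}|^2}{N}+o_\PP(1).
\end{equation*}
The conditional variance of $S_1^K$ has the same form with $\omega^2F$ in place
of $\omega$. The cross terms vanish in the limit, because the Riemann sums over
even and odd $m$ have the same limit. Therefore
\begin{equation*}
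J^K_{1,1}\pto\frac{\mathcal E_1^K}{8\pi}\int_{\pi/K}^\pi\omega\chi^2\dd\xi,
\qquad
\mathcal E_1^K=\sum_{a=0}^1\sum_{l_2\le K}\int_0^1g_{a,l_2}(t)^2\dd t ,
\end{equation*}
and likewise for the conditional variance and for the second coordinate.

By conditional normality, $(S^K,J^K)$ converges in law to the right side of
\eqref{joint}, with $\mathcal E^K$ in place of $\mathcal E$ and integrals over
$[\pi/K,\pi]$. The matrix $\mathcal E^K$ is $\mathcal E$ computed from
$\sum_{|l|\le K}x_l\varphi_l$. Since $\sum_l|l|^{-2\alpha}<\infty$, it converges
to $\mathcal E$ in $L^1$ as $K\to\infty$. In view of \eqref{approx}, testing with
bounded Lipschitz functions proves \eqref{joint}.

\textbf{Step 2:} We prove (i). In \eqref{LR} take $\epsilon=u_M/(2R)$, so that
$g=\ee^{(\epsilon_1+\epsilon_2)/2}G_\epsilon$. By \eqref{series} and
$[1]\le\sqrt NM$,
\begin{equation*}
[g-1-\epsilon\cdot p]\lesssim|\epsilon|\sqrt NM+|\epsilon|^2R\to0 .
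\end{equation*}
Also $\tr(g-1-\log g)=\OO(NM^2/R^2)\to0$. Take $\Omega=\Sigma^{-1}$. By
\eqref{var} and Lemma \ref{lem1}, the log-likelihood ratio equals
$-\frac12u_M^\TT S-\frac18u_M^\TT Ju_M+o_\PP(1)$. Since $\mathfrak m(1/F)=4c_0$,
(i) follows from \eqref{joint} with $\Lambda_M=-S/2$ and $\mathcal I_M=J/4$.

\textbf{Step 3:} We show that $\widetilde\alpha\pto\alpha$ and, if $r>0$, that
$\widetilde\theta_2\pto\theta_2$. By \eqref{alias}, uniformly in $L\le|l|<4L$,
\begin{equation*}
\EE|V_l|^2=\frac{Nq_l}{2\lambda_l}\bigl(1+\OO(\lambda_l^{-1})\bigr)
+\OO(NM^{-2\alpha-2})=\frac{Nq_l}{2\lambda_l}(1+o(1)).
\end{equation*}
Riemann sums then give $\EE\mathcal A_1(V)/\EE\mathcal A_2(V)\to4^\alpha$. If
$r>0$, then $\lambda_l/N\to0$ and
\begin{equation*}
\EE\sum_{i=1}^N(V_l(i)-V_l(i-1))^2
=q_l\bigl(1+\OO(\lambda_l/N)\bigr)+\OO(NM^{-2\alpha-2})=q_l(1+o(1)),
\end{equation*}
so $\EE\mathcal A_3(V)/\EE\mathcal A_1(V)\to\theta_2$.

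Let $\mathcal A$ be $\mathcal A_1$, $\mathcal A_2$ or, if $r>0$, $\mathcal A_3$.
It has the form $\sum_lU_l^\TT\mathsf A_lU_l$ with nonnegative definite
$\mathsf A_l$, and by the above
$\max_l\tr(\mathsf A_l\Sigma_l)\lesssim L^{-2}\EE\mathcal A(V)$. Consequently,
\begin{equation*}
\mathrm{Var}(\mathcal A(V))\lesssim L^{-2}(\EE\mathcal A(V))^2,\qquad
\mathcal A(U)\lesssim L^{-2}\,\EE\mathcal A(V)\,\|U\|_\Sigma^2 .
\end{equation*}
The field $\ee^{\widehat\tau\cdot p/2}X$ is a constant multiple of
$V+(G_{\widehat\epsilon}-1)V$, where $\widehat\epsilon=(\widehat\tau-\tau_M)/2$.
By \eqref{series} and \eqref{rate},
$\|(G_{\widehat\epsilon}-1)V\|_\Sigma=\OO_\PP(1)$. Since $\mathcal A^{1/2}$ is a
seminorm, $\mathcal A(G_{\widehat\epsilon}V)/\EE\mathcal A(V)\pto1$. This proves
the claim.

\textbf{Step 4:} We prove (ii). Let
$\omega=\mathbf 1_{[\delta,\pi]}/\Phi_{\alpha,\theta_2}$ and
$\widetilde\omega=\mathbf 1_{[\delta,\pi]}/
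\Phi_{\widetilde\alpha,\widetilde\theta_2}$. The map
$(\alpha,\theta_2)\mapsto1/\Phi_{\alpha,\theta_2}\in C^1[\delta,\pi]$ is
continuous, and it does not depend on $\theta_2$ if $r=0$. Hence both weights lie
in $\mathcal W$ for a suitable $C_0$, and
$\|\widetilde\omega-\omega\|_{C^1}\pto0$ by Step 3. By \eqref{rate},
$\widetilde u=R(\widetilde\tau_\delta-\tau_M)$ is tight.

Let $(S,J)$ correspond to $\Omega_\omega$. By \eqref{Om}, \eqref{supw},
\eqref{series} and \eqref{trace}, the expression \eqref{contrast} with weight
$\widetilde\omega$ and $\epsilon=u/(2R)$ equals
\begin{equation*}
u^\TT S+\frac14u^\TT Ju+o_\PP(1)
\end{equation*}
uniformly for $u$ in compact sets. The limit of $J$ is almost surely positive
definite. So the minimizer $u^\circ=-2J^{-1}S$ of the quadratic is tight, and
$\tau_M+u^\circ/R\in\mathcal T$ with probability tending to one. Comparing the
contrast at $\widetilde u$ and at $u^\circ$ gives
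$(\widetilde u-u^\circ)^\TT J(\widetilde u-u^\circ)=o_\PP(1)$, and hence
$\widetilde u=u^\circ+o_\PP(1)$.

By \eqref{joint}, the limit of $u^\circ$ is centered normal given $\mathcal E$,
with covariance $4\,\mathfrak m(\omega^2F)\,\mathfrak m(\omega)^{-2}\mathcal E^{-1}$.
Since $\omega$ is a constant multiple of $\mathbf 1_{[\delta,\pi]}/F$, this
equals $(c_\delta\mathcal E)^{-1}$. \qed

\end{document}
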